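# THE ORACLE COMPLEXITY OF SPECTRAL BUNDLE METHODS WITH AN ε-WINDOW OF EIGENVECTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** First-order spectral bundle methods for $f=\lambda_1\circ\mathcal F$ use the derivative of $\mathcal F$ on the eigenvectors whose eigenvalues lie within $\epsilon$ of the largest. For every $\epsilon\ge0$ we determine, up to absolute constants, how many such evaluations are needed in the worst case over all dimensions. Suppose the first two derivatives of $\mathcal F$ are bounded by $G$ and $L$, and the initial gap is at most $\Delta\le G^2/L$. For small $\sigma$, finding a $\sigma$-critical point takes
$$\Theta\Big(\frac{L\Delta}{\sigma^2}\min\Big\{\frac{G^2}{\sigma^2},\,1+\frac{G}{\sqrt{L\epsilon}}\Big\}\Big)$$
evaluations. We also settle the case of affine $\mathcal F$. The lower bounds hold for randomized methods that keep all previous eigenvectors, and deterministic methods attain them.

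**Key words.** Eigenvalue optimization, spectral bundle method, $\epsilon$-enlarged subdifferential, oracle complexity, lower bound.

## 1. Introduction.

Programs with matrix inequality constraints are often solved by minimizing a maximum eigenvalue function $f=\lambda_1\circ\mathcal F$, where $\mathcal F:\mathbb R^n\to\mathbb S^m$ is smooth. Spectral bundle methods use more than the subgradients of $f$: they use the derivative of $\mathcal F$ on a whole space of nearly leading eigenvectors. We ask how much this information is worth.

**1.1. Enlarged subdifferentials and complexity.** Cullum, Donath and Wolfe [5] and Oustry [15] enlarge the subdifferential of a convex $f$ by admitting all eigenvalues within $\epsilon$ of the largest. We call the corresponding invariant subspace the *$\epsilon$-window*. Noll and Apkarian [14] carry the method over to non-convex $f$ and prove subsequence convergence to critical points, without a rate. Helmberg and Rendl [8] also retain eigenvectors from earlier iterates. Ding and Grimmer [7] give rates for that method.

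Two extreme cases are understood. For smooth functions, a gradient of norm $\sigma$ costs order $\sigma^{-2}$ evaluations [1]. For Lipschitz weakly convex functions, the subgradient method needs order $\sigma^{-4}$ evaluations [6]. Li and Pan [10] recently proved this optimal, even for randomized methods that see the whole subdifferential; see also Liu [11].

The latter bounds are the closest earlier results. They rely on an oracle that hides every inactive piece of $f$, however close to active it is, so they correspond to $\epsilon=0$. The lower bounds for non-convex–concave minimax problems in [16, 18] concern a different oracle, which returns a single gradient of a saddle function.

**1.2. Purpose.** We determine the dependence on $\epsilon$ over its whole range. With $G=L=\Delta=1$ and small $\sigma$, Theorem 4.7 gives the following optimal orders.

| Width of the window | Number of evaluations |
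|---|---|
| $\epsilon\le\sigma^4$ | $\sigma^{-4}$ |
| $\sigma^4\le\epsilon\le1$ | $\sigma^{-2}\epsilon^{-1/2}$ |
| $\epsilon\ge1$ | $\sigma^{-2}$ |

A window narrower than $\sigma^4$ is therefore of no use in the worst case, while one of constant width removes the cost of non-smoothness. The test for flat steps in [14] ties the width to the slope, $\epsilon\approx\sigma$. At that width the best possible order is $\sigma^{-5/2}$, whatever line search, $\epsilon$-management or memory is used. Steepest $\epsilon$-enlarged descent with exact line search can need order $\sigma^{-3}$.

For affine $\mathcal F$ with a minimizer within distance $R$, Theorem 4.8 shows that a small error $\tau$ in the value costs order $\min\{G^2R^2/\tau^2,\,1+GR/\sqrt{\epsilon\tau}\}$ evaluations.

Both results count oracle calls, and both are worst cases over $n$ and $m$. The upper bounds follow from a perturbation estimate and standard acceleration. The main work lies in the lower bounds, because the oracle returns a whole matrix-valued linear map, and the method may choose points at which many eigenvalues enter the window.

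## 2. Preparation and preliminary results.

**2.1. General definitions.** We use the Euclidean norm for vectors and the spectral norm on $\mathbb S^m$. Put $X\bullet Z=\operatorname{tr}(XZ)$ and $\mathcal C_m=\{Z\succeq0:\operatorname{tr}Z=1\}$. As in [14], let
$$\partial_\eta f(x)=\{\mathcal F'(x)^*Z:\ Z\in\mathcal C_m,\ Z\bullet\mathcal F(x)\ge f(x)-\eta\}.$$

The class $\mathbf N(G,L,\Delta)$ consists of the $\mathcal C^2$ operators, with any $n$ and $m$, such that for all $x,d$,
$$\|\mathcal F'(x)d\|\le G\|d\|,\qquad \|\mathcal F''(x)[d,d]\|\le L\|d\|^2,\qquad f(0)-\inf f\le\Delta .$$
The class $\mathbf A(G,R)$ consists of the affine operators that satisfy the first bound and for which $f$ has a minimizer of norm at most $R$. The letters $c,C$ denote positive absolute constants, and $1/0=\infty$.

**Definition 2.1.** *A point $x$ is $\sigma$-critical if $\operatorname{dist}(0,\partial_{\sigma^2/L}f(x))\le\sigma$.*

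This is the stopping test discussed in [14], with its two tolerances tied in a scale-invariant way. Section 4.8 compares it with the Moreau envelope criterion.

**2.2. The oracles.** The $\epsilon$-window of $X\in\mathbb S^m$ is the span of its eigenvectors with eigenvalue at least $\lambda_1(X)-\epsilon$.

**Definition 2.2.** *The basic oracle, called at $x$, returns $Q^\top\mathcal F(x)Q$ and the map $d\mapsto Q^\top(\mathcal F'(x)d)Q$. Here the columns of $Q$ are an orthonormal basis of the $\epsilon$-window of $\mathcal F(x)$.*

*The extended oracle receives a point $x_k$ and a direction $d_k$ at its $k$th call. It returns the maps*
$$t\mapsto\mathcal F(x_k+td_k)\qquad\text{and}\qquad d\mapsto\Pi_k(\mathcal F'(x_k)d)\Pi_k ,$$
*where $\Pi_k$ is the orthogonal projector onto the sum of the $\epsilon$-windows of $\mathcal F(x_1),\dots,\mathcal F(x_k)$.*

A *method* knows $n$, $m$ and all parameters. Its calls and its output are measurable functions of the earlier answers and a random seed.

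Our upper bounds use the basic oracle. Our lower bounds allow the extended one, which provides the full spectrum, exact line searches and the reuse of old window eigenvectors. In particular, an iteration of the unconstrained algorithm in [14] takes two extended calls, provided its thresholds $\epsilon_k^\sharp$ do not exceed $\epsilon$.

**2.3. Accuracy of the window model.** The next estimate is a variant of [15, Thm. 4] and of the eigenvalue approximation lemma in [7]. It needs no separation between the eigenvalues inside and outside the window.

**Lemma 2.3.** *Let $\epsilon>0$ and let $Q$ be an orthonormal basis of the $\epsilon$-window of $X$. For every $D\in\mathbb S^m$,*
$$0\le\lambda_1(X+D)-\lambda_1(Q^\top(X+D)Q)\le2\|D\|^2/\epsilon .$$

*Proof.* The first inequality is clear. Put $\delta=\|D\|$ and $\mu=\lambda_1(Q^\top(X+D)Q)$, so that $\mu\ge\lambda_1(X)-\delta$. Write a unit vector as $p+q$, with $p$ in the window and $q$ orthogonal to it. The quadratic form of $X+D$ at this vector is at most
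$$\mu\|p\|^2+2\delta\|p\|\|q\|+(\mu-\epsilon+2\delta)\|q\|^2\le\mu+2\sqrt2\,\delta\|q\|-\epsilon\|q\|^2\le\mu+2\delta^2/\epsilon.\qquad\square$$

A basic call at $x$ provides the convex model $m_x(y)=\lambda_1\big(Q^\top(\mathcal F(x)+\mathcal F'(x)(y-x))Q\big)$. Taylor's formula and the lemma give
$$-\tfrac L2\|y-x\|^2\le f(y)-m_x(y)\le\big(\tfrac L2+\tfrac{2G^2}\epsilon\big)\|y-x\|^2. \tag{2.1}$$

## 3. Upper bounds.

**3.1. Minimization on a ball.** Fix a ball $\mathbb B$ with center $\bar x$ and radius $r$. Put
$$\phi(y)=f(y)+\tfrac L2\|y-\bar x\|^2,\qquad \ell_x(y)=m_x(y)-\tfrac L2\|y-x\|^2+\tfrac L2\|y-\bar x\|^2 .$$
Each $\ell_x$ is a convex minorant of $\phi$ and is exact at $x$. Hence $\phi$ is convex, and it is $(G+Lr)$-Lipschitz on $\mathbb B$. With $k$ calls, the projected subgradient method [13] minimizes $\phi$ on $\mathbb B$ with error at most
$$(G+Lr)r/\sqrt k. \tag{3.1}$$

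For $\epsilon>0$, (2.1) gives $\phi\le\ell_x+\frac\Lambda2\|\cdot-x\|^2$ with $\Lambda=2L+4G^2/\epsilon$. We may then use Nesterov's acceleration in the form given by Tseng [17]. Start with $y_0=z_0=\bar x$, put $\theta_k=2/(k+2)$, and iterate
$$x_k=(1-\theta_k)y_k+\theta_kz_k,\qquad z_{k+1}=\operatorname*{argmin}_{z\in\mathbb B}\Big\{\ell_{x_k}(z)+\tfrac{\theta_k\Lambda}2\|z-z_k\|^2\Big\},$$
$$y_{k+1}=(1-\theta_k)y_k+\theta_kz_{k+1}.$$

**Lemma 3.1.** *After $k\ge1$ calls, $\phi(y_k)-\min_{\mathbb B}\phi\le2\Lambda r^2/k^2$.*

*Proof.* Let $y^*$ minimize $\phi$ on $\mathbb B$. By convexity of $\ell_{x_k}$ and strong convexity of the subproblem,
$$\begin{aligned}\phi(y_{k+1})&\le(1-\theta_k)\phi(y_k)+\theta_k\Big(\ell_{x_k}(z_{k+1})+\tfrac{\theta_k\Lambda}2\|z_{k+1}-z_k\|^2\Big)\\&\le(1-\theta_k)\phi(y_k)+\theta_k\phi(y^*)+\tfrac{\theta_k^2\Lambda}2\big(\|y^*-z_k\|^2-\|y^*-z_{k+1}\|^2\big).\end{aligned}$$
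Subtract $\phi(y^*)$, divide by $\theta_k^2$ and sum, using $\theta_0=1$ and $(1-\theta_k)\theta_k^{-2}\le\theta_{k-1}^{-2}$. This bounds the error by $\theta_{k-1}^2\Lambda r^2/2$. $\square$

**3.2. First-order algorithm.** For non-convex $f$ we move the ball as in Figure 1.

> **Accelerated spectral bundle algorithm**
>
> 1. Put $\bar x=0$ and $r=\sigma/(2L)$.
> 2. With the cheaper method of Section 3.1, find $y\in\mathbb B$ such that $\phi(y)\le\min_{\mathbb B}\phi+\sigma^2/(8L)$.
> 3. If $f(y)\le f(\bar x)-\sigma^2/(8L)$, replace $\bar x$ by $y$ and go to step 2. Otherwise return $\bar x$.

Figure 1.

**Proposition 3.2.** *Let $\mathcal F\in\mathbf N(G,L,\Delta)$ and $0<\sigma\le\min\{G,\sqrt{L\Delta}\}$. The algorithm returns a $\sigma$-critical point after at most $CL\Delta\sigma^{-2}\min\{G^2/\sigma^2,1+G/\sqrt{L\epsilon}\}$ basic calls.*

*Proof.* Suppose $\bar x$ is not $\sigma$-critical. By the minimax theorem and Definition 2.1,
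$$\min_{\|d\|\le r}\lambda_1(\mathcal F(\bar x)+\mathcal F'(\bar x)d)=\max_{Z\in\mathcal C_m}\big\{Z\bullet\mathcal F(\bar x)-r\|\mathcal F'(\bar x)^*Z\|\big\}\le f(\bar x)-r\sigma .$$
Hence $\min_{\mathbb B}\phi\le f(\bar x)-r\sigma+Lr^2=f(\bar x)-\sigma^2/(4L)$, and step 3 accepts $y$. At most $8L\Delta/\sigma^2$ steps are accepted. Step 2 needs at most $\lceil64G^2/\sigma^2\rceil$ calls by (3.1), and at most $\lceil2\sqrt{\Lambda/L}\rceil$ by Lemma 3.1. $\square$

## 4. Lower bounds.

As in [1, 12, 13], we build a chain of $N$ coordinates such that each call uncovers only one of them and the problem cannot be solved without the last. There are two constructions, one for wide windows and one for narrow windows. We work in normalized units, where the width is called $w$, and rescale in Section 4.7.

**4.1. Building blocks.** The variable is $y=(Y,y')\in\mathbb R^{N\times p}\times\mathbb R^{n-Np}$, and arrays are treated as Euclidean vectors. The first entry $u_i$ of the row $Y_i$ is the $i$th *chain coordinate*, and $e_i\in\mathbb R^n$ is the corresponding unit vector. The other entries make random guesses useless. We choose $p$ and $n$ last, and no constant below depends on them.

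For a vector $v$, possibly empty, define the arrow matrix and its largest eigenvalue by
$$H(v)=\begin{pmatrix}0&v^\top\\v&-2wI\end{pmatrix},\qquad\rho(v)=\sqrt{w^2+\|v\|^2}-w .$$
Then $\|v\|-w\le\rho(v)\le\|v\|$. By interlacing, all other eigenvalues are at most $-2w$. Therefore
$$\text{the $w$-window of $H(v)$ is the line spanned by }(\rho(v)+2w,\,v). \tag{4.1}$$

The chain has $T$ stages, linked by a gate function. Let $\chi_0(s)$ equal $0$ for $s\le0$, $\sin^2s$ on $[0,\pi/2]$, and $1$ beyond. Then $\chi_0'^2=4\chi_0(1-\chi_0)$. Convolve $\chi_0$ with a smooth probability density supported in $[\delta_0,2\delta_0]$. If $\delta_0>0$ is small enough, depending on $T$, the result $\chi$ vanishes on $(-\infty,\delta_0]$, equals $1$ on $[2,\infty)$, and satisfies
$$0\le\chi'\le1,\quad|\chi''|\le2,\quad\chi(\tfrac12)<\tfrac12<\chi(\tfrac45),\quad4\chi(1-\chi)\le\chi'^2+\tfrac1{4T}. \tag{4.2}$$
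Put $\zeta(s)=\int_0^{-s}\chi$. This function is convex and non-negative, and $\zeta'(s)=-\chi(-s)$.

Throughout this section $\eta=1/400$. We call $y$ *nearly critical* if $\operatorname{dist}(0,\partial_\eta f(y))\le1/20$.

**4.2. Wide windows.** Here we insert quadratic chains between gates of the kind used in [1]. This idea comes from the minimax lower bounds [9, 19]. We place all the chains in a single arrow matrix.

Let $w\ge1$, $M\ge1$, $\gamma=3M\sqrt w$ and $N=T(M+2)$. Stage $t$ consists of $M+2$ consecutive rows $Y_{t,0},\dots,Y_{t,M+1}$. The chain coordinates of its first and last rows are called $a_t$ and $b_t$. The linear map $B$ divides these two rows by $\sqrt M$ and then lists the differences of consecutive rows within each stage. With $\Phi(s)=2+\arctan s$ and the convention $\chi(b_0)=1$, define
$$\mathcal A(y)=H(\gamma BY),\qquad\psi(y)=\sum_{t=1}^T\big(\zeta(a_t)-\chi(b_{t-1})\Phi(a_t)\big),\qquad\mathcal F=\mathcal A+\psi I .$$
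We also allow the degenerate case $M=0$. There each stage is one row, $N=T$, $a_t=b_t$, and $\mathcal A=0\in\mathbb S^1$.

For $M\ge1$, let $\bar y\in\ker B$ agree with $y$ in $y'$ and in the rows $Y_{t,0}$, and put $D=\|y-\bar y\|$. Then $|a_t-b_t|\le D$. Telescoping and the Cauchy–Schwarz inequality give
$$D^2=\sum_t\Big(\sum_{l=1}^M\|Y_{t,l}-Y_{t,0}/\sqrt M\|^2+\|Y_{t,M+1}-Y_{t,0}\|^2\Big)\le\tfrac32M(M+1)\|BY\|^2\le3M^2\|BY\|^2 .$$
So $\rho=\rho(\gamma BY)$ satisfies $\rho^2+2w\rho=\gamma^2\|BY\|^2\ge3wD^2$. Since $w\ge1$, we get $\rho^2+2\rho\ge3D^2$, and hence
$$\rho(\gamma BY)\ge\min\{D,D^2\}. \tag{4.3}$$

**Lemma 4.1.** *In the wide construction, every nearly critical point has $u_N>1/2$.*

*Proof.* Let $g=\mathcal F'(y)^*Z\in\partial_\eta f(y)$ have norm at most $1/20$. Write $g=q+\nabla\psi$ with $q=\mathcal A'^*Z$. We first show that
$$\|\nabla\psi\|\le\sqrt3/20,\qquad|a_t-b_t|<1/5\quad\text{for all }t. \tag{4.4}$$
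This is clear for $M=0$, so let $M\ge1$.

Let $v_t$ have chain coordinates $1,M^{-1/2},\dots,M^{-1/2},1$ in stage $t$, and no other non-zero entries. The $v_t$ are orthogonal, have norm $\sqrt3$, and lie in $\ker B$. Since $q\perp\ker B$, we have $g^\top v_t=\partial_{a_t}\psi+\partial_{b_t}\psi$. Both terms are non-positive, so $\|\nabla\psi\|\le\sqrt3\|g\|$, and $\|q\|\le3/20$. Using $H(0)\preceq0$ and (4.3),
$$\min\{D,D^2\}-\eta\le Z\bullet\mathcal A(y)=Z\bullet H(0)+q^\top(y-\bar y)\le3D/20 .$$
This forces $D<1/5$ and proves (4.4).

Now suppose $\chi(b_{t-1})\ge1/2$, which holds for $t=1$. If $a_t\le1$, then
$$-\partial_{a_t}\psi\ge\chi(-a_t)+\chi(b_{t-1})\Phi'(a_t)\ge1/4 ,$$
by the first term when $a_t\le-1$ and by the second otherwise. This contradicts (4.4). So $a_t>1$, $b_t>4/5$ and $\chi(b_t)>1/2$. By induction, $u_N=b_T>4/5$. $\square$

**4.3. Narrow windows.** For $w<1$ we stack many arrow matrices, at levels spaced farther apart than $w$. A method must traverse the chain inside one of them before the next can enter the window.

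Let $K,M\ge1$ and put
$$w=\frac1{3K},\qquad\alpha=\sqrt{KM},\qquad\gamma=M\sqrt K,\qquad N=T(KM+1).$$
Stage $t$ consists of $K$ *layers* of $M$ consecutive rows each, followed by one row with chain coordinate $b_t$. If the $j$th layer of a stage has rows $Y_l,\dots,Y_{l+M-1}$, its block is
$$H(\gamma v)-\big(\alpha u_l+3(j-1)w\big)I,\qquad v=(Y_l-Y_{l+1},\dots,Y_{l+M-2}-Y_{l+M-1}).$$
Since $\alpha|u_l-u_{l+M-1}|\le\alpha\sqrt M\|v\|=\gamma\|v\|$, the largest eigenvalue of this block is at least
$$-3(j-1)w-w-\alpha u_{l+M-1}. \tag{4.5}$$

Let $\mathcal A_t$ be block diagonal with the $K$ layer blocks of stage $t$, the scalar *exit block* $-b_t-1$, and the constant block $-4$. Put $P_t=\lambda_1\circ\mathcal A_t$. Let $\bar z_t$ have entry $4/\alpha$ at each chain coordinate in the layers of stage $t$, and zeros elsewhere. Then $\|\bar z_t\|=4$. We have $P_t=-4$ when $b_t=4$ and the layers of stage $t$ agree with $\bar z_t$.

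It remains to couple the stages. Split $y=(z,b)$, where $b=(b_1,\dots,b_T)$ and $z$ contains all other entries, including $y'$. Fix a smooth, compactly supported $\omega_1\ge0$ with $\omega_1(s)=s^2$ on $[-1,1]$, and put $\omega(s)=\delta_0^2\omega_1(s/\delta_0)$. We take $\delta_0$ so small that also $T\omega\le1$ and $\sqrt T|\omega'|\le1/20$. Writing $\chi_s=\chi(b_s)$, define
$$\psi_t=-16\sum_{s=1}^T\chi_s-8\chi_t-8\sum_{s<t}(1-\chi_s),\qquad h=\tfrac14\Big(1+\|z\|^2+\sum_s\omega(b_s)\Big)^{1/2},$$
$$\mathcal F=\operatorname{diag}(\mathcal A_1+\psi_1I,\dots,\mathcal A_T+\psi_TI)+\Big(h+\sum_s\zeta(b_s)\Big)I .$$

The functions $\psi_t$ lift the first unfinished stage above the others. The term $h$ prevents spurious critical points at which many finished stages have been raised to a common level.

**Lemma 4.2.** *In the narrow construction, every nearly critical point has $u_N>1/2$.*

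*Proof.* Suppose $b_T\le1/2$, and let $g=\mathcal F'(y)^*Z\in\partial_\eta f(y)$ have norm at most $1/20$. Put $\mathcal A=\operatorname{diag}(\mathcal A_t)$ and $q=\mathcal A'^*Z$. Let $\mu_t$ be the trace of the diagonal block of $Z$ belonging to stage $t$.

1) The component of $g$ along $b_s$ is
$$q_{b_s}+\sum_t\mu_t\partial_{b_s}\psi_t-\chi(-b_s)+\partial_{b_s}h .$$
The first three terms are non-positive, and the second is at most $-8\chi'(b_s)$. Since $\|\nabla_bh\|\le1/160$, we obtain
$$|q_{b_s}|\le\tfrac1{16},\qquad\chi(-b_s)\le\tfrac1{16},\qquad\sum_s\chi'(b_s)^2\le128^{-2}.$$
In particular $b_s>-1$ for all $s$. By (4.2),
$$\sum_s\min\{\chi_s,1-\chi_s\}\le2\sum_s\chi_s(1-\chi_s)\le\tfrac14. \tag{4.6}$$

2) Let $k$ be the first index with $\chi_k\le1/2$. It exists because $b_T\le1/2$, and it satisfies $|b_k|<1$. By (4.6), the number $\psi_t+16\sum_s\chi_s$ is at least $-2$ for $t=k$. It is at most $-8\chi_t\le-6$ for $t<k$, and at most $-8(1-\chi_k)\le-6$ for $t>k$. Hence
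$$\sum_t\mu_t\psi_t\le\psi_k-4(1-\mu_k).$$
The exit block gives $P_k(y)\ge-2$. Therefore $Z\bullet\mathcal F(y)\ge f(y)-\eta$ implies
$$Z\bullet\mathcal A(y)\ge-2-\eta+4(1-\mu_k).$$

3) Obtain $\bar y$ from $y$ by replacing $z$ by $\bar z_k$ and $b_k$ by $4$. Then $P_k(\bar y)=-4$. For $t\ne k$ we have $P_t(\bar y)=0$, because $b_t>-1$. So $Z\bullet\mathcal A(\bar y)\le-4\mu_k$, and 2) gives
$$q^\top(y-\bar y)\ge2-\eta .$$
On the other hand, $q_z=g_z-\nabla_zh$, and $h$ is convex in $z$. Using $h(z,b)\ge\|z\|/4$ and $h(\bar z_k,b)\le5/4$,
$$q^\top(y-\bar y)\le\frac{\|z\|+4}{20}+h(\bar z_k,b)-h(z,b)+\frac5{16}\le\frac15+\frac54+\frac5{16}<2-\eta .$$
This is a contradiction. $\square$

**Lemma 4.3.** *In both constructions $\mathcal F\in\mathbf N(C(\gamma+\sqrt T),C,CT)$. Moreover, there is $C_1$, independent of $y,p,n$, such that $g^\top y\ge-C_1$ for all $g\in\partial_\eta f(y)$.*

*Proof.* The difference maps have norm at most $2$, and $\alpha\le\gamma$. So the affine parts are $3\gamma$-Lipschitz. The functions $\psi$, $\psi_t$ and $\sum_s\zeta(b_s)$ are sums of $T$ terms with bounded first and second derivatives, and each variable occurs in at most two terms. The first two derivatives of $h$ are bounded by absolute constants. The initial gap is at most $4T$ in the wide case and $12+16T$ in the narrow case.

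Next, $\mathcal F(y)-\mathcal F'(y)y$ is bounded above, uniformly in $y,p,n$. The affine part contributes $\mathcal A(0)\preceq0$, and the convex function $\zeta$ contributes at most $\zeta(0)=0$. The remaining contributions are bounded, because $\chi$, $\Phi$, $s\chi'(s)$, $s\Phi'(s)$ and $h-y^\top\nabla h$ are bounded. The last claim now follows from $g^\top y=Z\bullet\mathcal F'(y)y$ and $Z\bullet\mathcal F(y)\ge\inf f-\eta$. $\square$

**4.4. Affine instances.** Take $T=1$. The narrow affine instance is $\mathcal A_1$. Its minimum value $-4$ is attained at a point of norm $4\sqrt2$, and $f\ge-u_N-1$ everywhere.

The wide affine instance is $\operatorname{diag}(\mathcal A-a_1I,-1)$. Its minimum value $-1$ is attained at $v_1$, or at $e_1$ if $M=0$. By (4.3), with $D=0$ when $M=0$,
$$f\ge\min\{D,D^2\}-D-u_N\ge-\tfrac14-u_N .$$
In both cases $f(0)=0$, there is a minimizer of norm at most $6$, and
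$$f(y)\le\min f+\tfrac12\quad\Longrightarrow\quad u_N\ge\tfrac14. \tag{4.7}$$

**4.5. What the window reveals.** A random trial point has small but non-zero components along the hidden coordinates, and the eigenvector in (4.1) reveals them. We therefore use subspaces that absorb this information.

Let $\Xi$ be the span of $2N-1$ independent standard Gaussian vectors in $\mathbb R^n$. Let $S\subset\mathbb R^p$ be the span of all rows of their $Y$-parts. In the wide case put $\nu(i)=N$. In the narrow case let $\nu(i)$ be the last index of the layer containing row $i$, with $\nu(i)=i$ if $i=0$ or if row $i$ is in no layer. For $0\le i\le N$ define the nested subspaces
$$E_i=\Xi+\operatorname{span}\{e_1,\dots,e_i\}+\{(Y,0):\ Y_l\in S\text{ for all }l,\ Y_l=0\text{ for }l>\nu(i)\}.$$

**Lemma 4.4.** *Let $0<\delta\le1$. If $p$, and then $n$, are large enough, the following holds with probability at least $3/4$. For all $i$ and all $y\in E_i$,*
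$$|u_l|\le\delta\|y\|\ \text{ for }l>i,\qquad\|Y_l\|\le\delta\|y\|\ \text{ for }l>\nu(i). \tag{4.8}$$

*Proof.* The laws of $\Xi$ and $S$ are rotation invariant, with $\dim\Xi\le2N$ and $\dim S\le2N^2$. So the projection of $\Xi$ to $\mathbb R^{N\times p}$ has expected squared Frobenius norm at most $2N^2p/n$. The first coordinate, as a functional on $S$, has expected squared norm at most $2N^2/p$. By Markov's inequality, both norms are at most $\kappa=\delta/4$ with probability at least $3/4$.

On this event, write $y=\xi+e+J$ according to the definition of $E_i$. The cosine of the angle between any two summands is at most $\kappa$ in modulus. Hence $\|y\|^2\ge(1-2\kappa)(\|\xi\|^2+\|e\|^2+\|J\|^2)$, and $\|\xi\|,\|J\|\le2\|y\|$. Finally, $|u_l|\le\kappa(\|\xi\|+\|J\|)$ for $l>i$, and $\|Y_l\|\le\kappa\|\xi\|$ for $l>\nu(i)$. $\square$

We call $\mathcal F$ *guarded* on a set $\mathcal Y$ if there are subspaces $W_0\subset\dots\subset W_{N-1}$ of $\mathbb R^m$ such that for all $i<N$ and $y\in E_i\cap\mathcal Y$:

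(a) the $w$-window of $\mathcal F(y)$ lies in $W_i$;

(b) $\mathcal F'(y)^*Z\in E_{i+1}$ for every $Z\in\mathbb S^m$ with range in $W_i$.

**Lemma 4.5.** *Fix one of the above instances and a radius $r$. There is $\delta>0$, independent of $p$ and $n$, such that (4.8) implies that the instance is guarded on $\{\|y\|\le r\}$.*

*Proof.* We take $\delta r\le\delta_0$. We write $o(1)$ for terms that tend to zero with $\delta$, uniformly in $y,p,n$. Let $y\in E_i$ with $\|y\|\le r$.

1) The argument of each arrow block is a list of vectors in $\mathbb R^p$, indexed by pairs $(l,l+1)$ of rows. Let $S^+=S+\mathbb R(1,0,\dots,0)$. Let $\mathcal V_i$ be the space of lists whose entry $(l,l+1)$ lies in $S^+$ for $l\le i$, and in $S$ for $l>i$.

Since $Y_l\in S^+$ for $l\le i$ and $Y_l\in S$ for $l>i$, the argument belongs to $\mathcal V_i$. By (4.1), the window of the block lies in $\mathbb R\oplus\mathcal V_i$.

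If $Z$ has range in $\mathbb R\oplus\mathcal V_i$, its off-diagonal column lies in $\mathcal V_i$. The transposed difference map sends this column to a combination of $e_1,\dots,e_{i+1}$, plus an array with rows in $S$ supported on the rows of the block. This vector is in $E_{i+1}$ in the wide case. It is also in $E_{i+1}$ for every layer whose first index is at most $i+1$.

2) In the wide case take $W_i=\mathbb R\oplus\mathcal V_i$, and add the constant block for the affine instance. For $l>i+1$, both $|u_l|$ and $|u_{l-1}|$ are at most $\delta_0$, so $\partial_{u_l}\psi=0$. Thus $\nabla\psi\in E_{i+1}$, and also $\nabla a_1=e_1\in E_{i+1}$. With 1) this proves (a) and (b).

3) In the narrow case let $W_i$ be the direct sum of:

- the spaces $\mathbb R\oplus\mathcal V_i$ of the layers whose first index is at most $i+1$;
- the exit blocks whose $b$-coordinate has index at most $i+1$;
- all constant blocks.

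Let row $i+1$ belong to stage $t$. For $s\ge t$ we have $|b_s|\le\delta_0$. Hence $\chi(\pm b_s)=\chi'(b_s)=0$ and $\omega'(b_s)=2b_s$. So the gradients of all $\psi_s$ and of $\sum_s\zeta(b_s)$ are combinations of $e_1,\dots,e_i$, and $\nabla h$ is such a combination plus a multiple of $y$. The gradients of the linear terms $\alpha u_l$ and $b_s$ in the retained blocks lie in $E_{i+1}$. With 1) this proves (b).

For (a), we must show that the omitted blocks lie more than $w$ below $f(y)$. If $s>t$, then $P_s=o(1)$ by (4.8), and $\psi_s=\psi_t-8(s-t)$. Since $P_t\ge-1-o(1)$, stage $s$ lies at least $7-o(1)$ below stage $t$.

If row $i+1$ carries $b_t$, nothing else is omitted. Otherwise it belongs to some layer $j$. The last chain coordinate of this layer is $o(1)$, so by (4.5) its largest eigenvalue in $\mathcal A_t$ is at least $-3jw+2w-o(1)$. By (4.8) and $3Kw=1$, the later layers and the exit block of $\mathcal A_t$ have largest eigenvalue at most $-3jw+o(1)$. The difference exceeds $w$ for small $\delta$.

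The same argument, without the nonlinear terms, covers the narrow affine instance. $\square$

**4.6. Arbitrary trial points.** We first remove the bound on $\|y\|$ by a radial modification, as is usual for randomized methods [1, 10]. Let $G_0=C(\gamma+\sqrt T)\ge1$ bound the derivative of the instance.

*Non-convex instances.* Let $\bar R=\max\{G_0,40C_1\}$. By scaling fixed profiles, choose two smooth radial maps:

- a $1$-Lipschitz map $\pi:\mathbb R^n\to\mathbb R^n$, equal to the identity for $\|y\|\le2\bar R$, with $\|\pi\|\le3\bar R$ and $\|\pi''\|\le C/\bar R$;
- a convex function $\Omega\ge0$, vanishing for $\|y\|\le\bar R$, with $\|\nabla\Omega\|=2G_0$ for $\|y\|\ge2\bar R$ and $\|\Omega''\|\le CG_0/\bar R$.

Put $\hat{\mathcal F}=\mathcal F\circ\pi+\Omega I$ and $\hat f=\lambda_1\circ\hat{\mathcal F}$. Then $\hat f$ is coercive, and $\hat{\mathcal F}\in\mathbf N(3G_0,C,CT)$ with a larger $C$. We claim that
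$$\operatorname{dist}(0,\partial_\eta\hat f(y))\le\tfrac1{40}\quad\Longrightarrow\quad\|y\|<2\bar R\ \text{ and }\ u_N>\tfrac12. \tag{4.9}$$

For $\|y\|\ge2\bar R$, every element of $\partial_\eta\hat f(y)$ has norm at least $2G_0-G_0\ge1$. For $\|y\|<2\bar R$, it has the form $\hat g=g+\nabla\Omega(y)$ with $g\in\partial_\eta f(y)$. Here $\nabla\Omega(y)$ is a non-negative multiple of $y$, whose norm $s$ vanishes unless $\|y\|\ge\bar R$. By Lemma 4.3,
$$\|\hat g\|^2\ge\|g\|^2-2sC_1/\bar R+s^2\ge\|g\|^2-40^{-2}.$$
So $\|\hat g\|\le1/40$ gives $\|g\|\le1/20$, and Lemmas 4.1 and 4.2 prove (4.9).

The vectors $\pi(y)$ and $\nabla\Omega(y)$ are multiples of $y$, and $\pi'(y)$ is a combination of $I$ and $yy^\top$. Hence $\hat{\mathcal F}$ is guarded on $\mathbb R^n$ whenever $\mathcal F$ is guarded on the ball of radius $3\bar R$.

*Affine instances.* Obtain $\hat{\mathcal F}$ by appending the block $H(2G_0y)-(12G_0+4)I$. Its largest eigenvalue is at most $-4$ for $\|y\|\le6$, so the minimum value and our minimizer are preserved. For $\|y\|\ge\bar R$, with a suitable $\bar R$, it exceeds $f(y)+w+1$. By (4.7),
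$$\hat f(y)\le\min\hat f+\tfrac12\quad\Longrightarrow\quad\|y\|<\bar R\ \text{ and }\ u_N\ge\tfrac14. \tag{4.10}$$
Add the space $\mathbb R\oplus E_i$ in the new block to $W_i$. Outside the ball of radius $\bar R$, only the new block meets the window. So by (4.1), $\hat{\mathcal F}$ is again guarded on $\mathbb R^n$ whenever $\mathcal F$ is guarded on the ball of radius $3\bar R$.

The next lemma adapts the Krylov simulation argument for matrix-vector products [4]; see also Shamir's version as presented in [3, Lemma 6.1].

**Lemma 4.6.** *Let $U$ be a uniformly distributed orthogonal matrix. Run a method with $N-1$ extended calls on $x\mapsto\hat{\mathcal F}(U^\top x)$, and let $x_N$ be its output. Put*
$$y_k=U^\top x_k,\qquad V_k=\{\hat{\mathcal F}'(y_k)^*(\Pi_kZ\Pi_k):Z\in\mathbb S^m\}.$$
*On an enlarged probability space there are $2N-1$ independent standard Gaussian vectors whose span $\Xi$ satisfies $y_k\in\Xi+V_1+\dots+V_{k-1}$ for all $k\le N$.*

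*Proof.* Fix the seed, and treat the vectors $x_1,d_1,\dots,x_{N-1},d_{N-1},x_N$ in turn. Before treating a vector $v$, let $\mathcal K$ be the span of the images under $U^\top$ of the earlier vectors and of the spaces $V_k$ of the completed calls. The *history* consists of these images, the restriction $U|_{\mathcal K}$, and the Gaussian vectors already constructed.

The history determines all earlier answers. Indeed, these are the maps $t\mapsto\hat{\mathcal F}(y_k+tU^\top d_k)$ and the adjoints of the maps $Z\mapsto U\hat{\mathcal F}'(y_k)^*(\Pi_kZ\Pi_k)$. So the history determines $v$.

Replacing $U$ by $UO$, where $O$ is orthogonal and fixes $\mathcal K$ pointwise, leaves the history unchanged. The conditional law of $U$ is therefore invariant under these replacements. Hence the component of $U^\top v$ in $\mathcal K^\perp$ has a conditionally uniform direction $\theta$. If this component vanishes, draw $\theta$ uniformly and independently.

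Let $\xi$ be the sum of an independent standard Gaussian vector in $\mathcal K$ and of $\theta$ times an independent chi variable with $\dim\mathcal K^\perp$ degrees of freedom. The second term is omitted if $\mathcal K=\mathbb R^n$. Then $\xi$ is standard Gaussian and independent of the history, and $U^\top v\in\mathcal K+\mathbb R\xi$. Induction completes the proof. $\square$

Now take $\delta$ from Lemma 4.5 with $r=3\bar R$, and decrease it so that $3\bar R\delta\le1/8$. Take $p,n$ from Lemma 4.4. Suppose the oracle has width at most $w$, and apply Lemma 4.6.

On the event (4.8) we have $y_k\in E_{k-1}$ for all $k\le N$. Indeed, $y_1\in\Xi\subset E_0$. If the claim holds up to $k<N$, then (a) puts the range of $\Pi_k$ in $W_{k-1}$, and (b) gives $V_k\subset E_k$. So $y_{k+1}\in E_k$.

Thus, with probability at least $3/4$, the rotated output $y_N$ satisfies
$$\|y_N\|>3\bar R\qquad\text{or}\qquad|u_N(y_N)|\le\tfrac18. \tag{4.11}$$
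By averaging, for every method with fewer than $N$ calls there is a fixed $U$ for which (4.11) has probability at least $3/4$.

**4.7. Main results.** Given $\Gamma\ge1$ and $w_0\ge0$, put
$$J(\Gamma,w_0)=\min\{\Gamma^2,\,1+\Gamma/\sqrt{w_0}\}.$$
We select an instance as follows.

- If $w_0\le1/3$, use the narrow one with $K=\lfloor\min\{\Gamma^2,1/(3w_0)\}\rfloor$ and $M=\lfloor\Gamma/\sqrt K\rfloor$. Then $KM\ge\Gamma\sqrt K/2\ge\frac15\min\{\Gamma^2,\Gamma/\sqrt{w_0}\}$.
- If $1/3<w_0\le\Gamma^2/3$, use the wide one with $w=3w_0$ and $M=\lfloor\Gamma/\sqrt w\rfloor$. Then $M+2\ge1+\Gamma/\sqrt{3w_0}$.
- If $w_0>\Gamma^2/3$, use the wide one with $w=3w_0$ and $M=0$. Here $J\le3$.

In all cases
$$w\ge w_0,\qquad\gamma\le3\Gamma,\qquad N\ge TJ(\Gamma,w_0)/5. \tag{4.12}$$
There is an absolute constant $C_0\ge1$ such that $\hat{\mathcal F}$ lies in $\mathbf N(C_0(\Gamma+\sqrt T),C_0,C_0T)$ for the non-convex instances, and in $\mathbf A(C_0\Gamma,6)$ for the affine ones.

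**Theorem 4.7.** *There are absolute constants $c,C>0$ with the following property. Let $G,L,\Delta>0$ satisfy $L\Delta\le G^2$, let $\epsilon\ge0$ and $0<\sigma\le c\sqrt{L\Delta}$, and put*
$$\mathcal N=\frac{L\Delta}{\sigma^2}\min\Big\{\frac{G^2}{\sigma^2},\,1+\frac G{\sqrt{L\epsilon}}\Big\}.$$

1. *A deterministic method finds a $\sigma$-critical point for every $\mathcal F\in\mathbf N(G,L,\Delta)$ with at most $C\mathcal N$ basic calls.*
2. *For every randomized method with at most $c\mathcal N$ extended calls, there is a $\mathcal C^\infty$ operator in $\mathbf N(G,L,\Delta)$, with $f$ coercive, on which the output is farther than $\sigma/L$ from every $\sigma$-critical point with probability at least $3/4$.*

*Proof.* Part 1 is Proposition 3.2. For part 2 put
$$s=\frac{40C_0\sigma}L,\qquad A=40\sigma s,\qquad\Gamma=\frac G{80C_0\sigma},\qquad T=\Big\lfloor\frac{L\Delta}{(80C_0\sigma)^2}\Big\rfloor,\qquad w_0=\frac\epsilon A .$$
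For small $c$ we have $1\le\sqrt T\le\Gamma$. Consider the operator $x\mapsto A\hat{\mathcal F}(U^\top x/s)$. Its first derivative is bounded by $40\sigma C_0(\Gamma+\sqrt T)\le G$, and its second by $AC_0/s^2=L$. Its initial gap is at most $AC_0T\le\Delta$. Its $\epsilon$-windows are the $w_0$-windows of $\hat{\mathcal F}$.

Since $A/s=40\sigma$ and $\sigma^2/L\le A\eta$, every $\sigma$-critical point corresponds to a point satisfying the hypothesis of (4.9). The distance $\sigma/L$ corresponds to a distance of at most $1/40$. An output within this distance of such a point has $\|y_N\|\le3\bar R$ and $u_N(y_N)>1/8$, which violates (4.11).

This proves the claim for all methods with fewer than $N$ calls. Finally, $\Gamma/\sqrt{w_0}=G/(2\sqrt{C_0L\epsilon})$, so (4.12) gives $N>c\mathcal N$ for small $c$. $\square$

**Theorem 4.8.** *There are absolute constants $c,C>0$ with the following property. Let $G,R>0$, $\epsilon\ge0$ and $0<\tau\le cGR$, and put*
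$$\mathcal N=\min\Big\{\frac{G^2R^2}{\tau^2},\,1+\frac{GR}{\sqrt{\epsilon\tau}}\Big\}.$$
*On $\mathbf A(G,R)$, a deterministic method finds $x$ with $f(x)\le\min f+\tau$ in at most $C\mathcal N$ basic calls. Every randomized method with at most $c\mathcal N$ extended calls fails to do so, with probability at least $3/4$, on some member of the class.*

*Proof.* For the upper bound use (3.1) and Lemma 3.1 with $L=0$, $\bar x=0$ and $r=R$.

For the lower bound take the affine instance with $\Gamma=GR/(12C_0\tau)$ and $w_0=\epsilon/(2\tau)$. The operator $x\mapsto2\tau\hat{\mathcal F}(6U^\top x/R)$ lies in $\mathbf A(G,R)$. By (4.10), a $\tau$-optimal output violates (4.11). Now apply (4.12) with $T=1$. $\square$

**4.8. Comments and extensions.** We first show that steepest enlarged descent does not attain the bound of Theorem 4.7.

**Example.** Assume the hypotheses of Theorem 4.7, with $c\le1/4$, and let $0<\epsilon\le\Delta$. Put $s=2\sigma$ and
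$$\mathcal F(x_1,x_2)=\operatorname{diag}\left(\begin{pmatrix}Gx_1&\epsilon\\\epsilon&-Gx_1\end{pmatrix}-sx_2I_2,\ \ sx_2-2\Delta\right).$$
Start at $(\xi,0)$, where $\xi=\epsilon s/(G\sqrt{G^2-s^2})\le2\epsilon s/G^2$. After translation, this operator lies in $\mathbf N(2G,L,2\Delta)$.

As long as $sx_2\le\Delta/2$, the window is one-dimensional and $f=(\epsilon^2+G^2x_1^2)^{1/2}-sx_2$. No such point is $\sigma$-critical. Indeed, an admissible $Z$ puts weight less than $1/4$ on the last block, so the second component of $\mathcal F'^*Z$ is less than $-\sigma$.

The gradient at $(\pm\xi,x_2)$ is $(\pm s,-s)$, and an exact line search leads to $(\mp\xi,x_2+2\xi)$. Steepest enlarged descent with exact line search, using any widths up to $\epsilon$, therefore needs at least $\lfloor G^2\Delta/(32\epsilon\sigma^2)\rfloor$ steps. This exceeds the optimal order by a factor of order at least $G/\sqrt{L\epsilon}$. $\square$

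**Remark.** Theorem 4.7 also determines the complexity for the criterion $\|\nabla e(x)\|\le\sigma$ of [6, 10], where $e(x)=\min_y\{f(y)+L\|y-x\|^2\}$. If this criterion holds, the proximal point is $\sigma$-critical and lies within $\sigma/(2L)$ of $x$. Conversely, a $\sigma$-critical $x$ satisfies
$$f(y)\ge f(x)-\sigma^2/L-\sigma\|y-x\|-\tfrac L2\|y-x\|^2\quad\text{for all }y .$$
So its proximal point lies within $3\sigma/L$, and $\|\nabla e(x)\|\le6\sigma$.

**Remark.** A fixed number $k$ of leading eigenvectors cannot replace a window of fixed width. If $\mathcal F$ is repeated $k$ times along the diagonal, these eigenvectors all lie in the $0$-window, and the lower bounds for $\epsilon=0$ apply.

**Remark.** The off-diagonal entries in our affine instances are essential. For diagonal affine $\mathcal F$, one basic call determines $f$ on a ball of radius $\epsilon/(2G)$. Ball acceleration [2] then needs order $1+(GR/\epsilon)^{2/3}$ calls, up to logarithmic factors. For fixed $\epsilon>0$, the cost is thus polylogarithmic in $1/\tau$ for linear inequalities, but of order $\tau^{-1/2}$ for linear matrix inequalities.

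## 5. Conclusion.

We have determined the dimension-free complexity of maximum eigenvalue minimization from an $\epsilon$-window, for affine operators and for smooth operators with $L\Delta\le G^2$. Once the window is wide enough to help, the cost of non-smoothness falls like $\epsilon^{-1/2}$, and no method using this information does better.

Two cases are not settled here. Our non-convex instances are not bilinear, so bilinear matrix inequalities may admit better bounds. We also do not treat larger initial gaps, which [10, 11] reach for the subdifferential oracle.
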